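# Efficient inference for spiked eigenvalues of a high-dimensional covariance with the shrinkage inverse-Wishart prior

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dimension $p$ is much larger than the sample size $n$, the leading sample eigenvalues are biased upward. The best available posterior bound for the relative error of a spike $\lambda$ is $\lambda^{-1}\sqrt{p/n}+n^{-1/2+\delta}$. It requires spikes of order at least $p/n$ and a prior built from the number of spikes.

We show that the original shrinkage inverse-Wishart (SIW) prior removes the bias without data-dependent tuning and without knowing the number of spikes. Its scale parameter can be fixed when $p=O(n^2)$, and a gamma hyperprior covers all subexponential $p$.

For spikes above $(p/n)^{3/4}$, up to a logarithmic factor, the posterior attains the optimal rate $n^{-1/2}$ and satisfies a Bernstein–von Mises theorem with the efficient variance. Credible intervals then have asymptotically exact coverage. For $p=O(n^2)$ the exponent $3/4$ is sharp: below it, the coverage can tend to zero.

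## 1 Introduction

Let $X_1,\ldots,X_n$ be independent observations from a centered normal distribution on $\mathbb R^p$ with covariance $\Sigma_0$. In the spiked model of Johnstone (2001), a few eigenvalues $\lambda_{0,1}>\cdots>\lambda_{0,k}$ of $\Sigma_0$ are large and the others are bounded. We study inference for the large eigenvalues when $p/n\to\infty$.

On the frequentist side, Yata and Aoshima (2012), Wang and Fan (2017) and Cai et al. (2020) described the bias and the fluctuations of the leading sample eigenvalues. A spike separates from the rest of the sample spectrum at the scale $\sqrt{p/n}$; see Seo (2026). Mestre (2008) and Bai and Ding (2012) corrected the bias by means of the Stieltjes transform.

On the Bayesian side, Gao and Zhou (2016) proved Bernstein–von Mises theorems for eigenvalues when $p$ is small relative to $n$. Lee et al. (2024) obtained contraction rates for bias-corrected inverse-Wishart posteriors when $p/n^2\to0$. Berger et al. (2020) introduced the SIW prior, which has independent eigenvalues and uniformly distributed eigenvectors. Yekutieli et al. (2026) studied a hierarchical prior of the same form through decision theory and simulation.

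The closest work is Kim et al. (2025). They introduced the generalized SIW (gSIW) prior, in which each eigenvalue has its own shape parameter. The first $k$ shapes are computed from the data, and the others are much larger than $n^{3/2}p$. If $p/(n\lambda_{0,k})$ and $\lambda_{0,1}/\lambda_{0,k}$ are bounded, their Theorem 3.4 bounds the posterior mean of the relative error of the $i$-th eigenvalue by

$$
O\Big(\frac1{\lambda_{0,i}}\sqrt{\frac pn}\Big)+O(n^{-1/2+\delta}).\tag{1}
$$

Kim and Lee (2026) obtained the same rate for the absolute relative error, under the same conditions on $\Sigma_0$, with a factor-model prior and known $k$. Neither paper gives a limit law for the posterior or a coverage guarantee, and their theorems do not apply to the SIW prior itself.

In this paper, we analyze the SIW prior directly and improve (1) in four ways.

- **Rate.** Under the signal condition of Kim et al. (2025), the posterior root mean squared relative error is $O_p(n^{-1/2}+\sqrt{(\log n)/p})$.
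- **Assumptions.** The prior involves neither the data nor $k$. The ratio $\lambda_{0,1}/\lambda_{0,k}$ may diverge, and consistency needs only spikes above $(p/n)^{2/3}$.
- **Limit law.** Above $(p/n)^{3/4}$, up to a logarithm, the posterior is asymptotically normal and efficient.
- **Sharpness.** For $p=O(n^2)$, the exponent $3/4$ cannot be lowered for this prior.

For example, let $p=n^{3/2}$. Then (1) needs spikes of order at least $n^{1/2}$, and at that size it gives $n^{-1/4}$. We obtain $n^{-1/2}$, with exact coverage, for all spikes above $n^{3/8}(\log n)^{1/4}$.

Like Kim et al. (2025), we work with the explicit form of the posterior. Their large shape parameters hold the eigenvectors close to the sample eigenvectors. Under the SIW prior the eigenvectors have to be integrated out, and we do so with an exact recursion for integrals over the orthogonal group. The prior-mass and testing method of Ghosal et al. (2000) is used only for the non-spiked eigenvalues.

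Section 2 describes the prior and its posterior. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Shrinkage inverse-Wishart prior and its posterior

### 2.1 Notation

For positive sequences, $x_n\prec y_n$ means $x_n/y_n\to0$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $s_j(\cdot)$ is the $j$-th largest singular value. Inequalities between symmetric matrices refer to the positive semidefinite order. A scalar added to a matrix stands for a multiple of the identity.

Let $\mathbf X_n=(X_1,\ldots,X_n)$ and $S=n^{-1}\sum_sX_sX_s^T$. Write $nS=QWQ^T$, where $Q\in O(p)$, $W=\operatorname{diag}(\ell_1,\ldots,\ell_p)$ and $\ell_1\ge\cdots\ge\ell_p$. The ordered eigenpairs of $\Sigma_0$ are $(\lambda_{0,j},\xi_{0,j})$, and those of the parameter $\Sigma$ are $(\lambda_{(j)},\xi_{(j)})$.

The *bulk* of $\Sigma$ is $\tau=(\tau_j)_{j>k}$ with $\tau_j=\lambda_{(j)}$, and $T=\sum_{j>k}\tau_j$. The true values are $\tau_0$ and $T_0$. We set

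$$
\gamma=p/n,\qquad \omega=\log(e+n^2/p),\qquad K=(p\omega)\wedge n^2 .
$$

### 2.2 Shrinkage inverse-Wishart prior

Write $\Sigma=U\Lambda U^T$, where $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_p)$ is unordered. The SIW prior of Berger et al. (2020), with $b=1$ and $H=hI_p$ in their notation, takes $U$ Haar distributed on $O(p)$ and, independently,

$$
\lambda_j\mid h\overset{iid}{\sim}\operatorname{InvGam}(a-1,h/2).
$$

The scale $h$ is either fixed or has a gamma prior with fixed shape $\alpha_h>0$ and rate $\beta_h>0$.

Put $\Gamma=Q^TU$, $A=\Gamma^TW\Gamma$, $c_j=h+A_{jj}$ and $\nu=n+2a-2$. The posterior is

$$
\pi(\Lambda,\Gamma\mid h,\mathbf X_n)\propto\prod_{j=1}^p\lambda_j^{-a-n/2}\exp\Big(-\frac{c_j}{2\lambda_j}\Big).
$$

Consequently,

$$
\frac{c_j}{\lambda_j}\,\Big|\,\Gamma,h,\mathbf X_n\overset{iid}{\sim}\chi^2_\nu,
\qquad
h\mid\Lambda,\Gamma,\mathbf X_n\sim\operatorname{Gamma}\Big(\alpha_h+p(a-1),\ \beta_h+\frac12\sum_j\lambda_j^{-1}\Big),\tag{2}
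$$

where the second statement applies when $h$ is random. The hyperprior thus adds one gamma draw to each sweep of the Gibbs sampler of Berger et al. (2020).

## 3 Main Results

We let $n\to\infty$ with $k\ge1$ fixed, and assume the following.

- **A1.** $p/n\to\infty$ and $\log(p\lambda_{0,1})\prec n$.
- **A2.** $c_0\le\lambda_{0,p}\le\lambda_{0,k+1}\le C_0$ for positive constants $c_0,C_0$.
- **A3.** $\lambda_{0,j+1}\le(1-\delta_0)\lambda_{0,j}$ for $j\le k$ and a constant $\delta_0\in(0,1)$.
- **A4.** $\lambda_{0,k}\succ(p/n)^{2/3}$.
- **A5.** The constant $a$ is fixed, and either (i) $a>1$, $h>0$ is fixed and $p=O(n^2)$, or (ii) $a>3$ and $h$ has the gamma prior.

Conditions A2 and A3 are those of Kim et al. (2025), and A4 weakens their requirement that $p/(n\lambda_{0,k})$ be bounded. The subexponential growth in A1 is the only restriction on the model that they do not impose.

The proof is organized around the function

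$$
\psi_\tau(x)=nx+\sum_{j>k}\frac{x\tau_j}{x-\tau_j},
$$

which maps a population spike to the approximate location of the corresponding $\ell_i$ (Bai and Yao, 2012). For $\kappa\ge1\vee C_0^2$, let

$$
\mathcal T_\kappa=\Big\{\tau:\ \max_j\tau_j\le\kappa\sqrt\gamma,\quad\sum_j\tau_j^2\le\kappa p,\quad|T-T_0|\le\kappa\sqrt{np}\Big\}.
$$

This set contains $\tau_0$. For $\tau\in\mathcal T_\kappa$ and $x\ge4\kappa\sqrt\gamma$,

$$
\psi_\tau(x)=nx+T_0+O(\sqrt{np}),\qquad \frac n2\le n-\frac{2\kappa p}{x^2}\le\psi_\tau'(x)\le n.\tag{3}
$$

For $i\le k$, define

$$
z_i=\psi_{\tau_0}(\lambda_{0,i}),\qquad
\Delta_i=\frac{\ell_i-z_i}{\sqrt n\,\lambda_{0,i}},\qquad
b_i(\tau)=\frac{\psi_\tau(\lambda_{0,i})-z_i}{n\lambda_{0,i}} .
$$

We call the data *regular*, with constant $C_1$, if

$$
\max_{k<j\le n}|\ell_j-T_0|\le C_1\sqrt{np},\qquad\Big|\sum_{j>k}\ell_j-nT_0\Big|\le C_1p,\qquad\max_{i\le k}|\Delta_i|\le C_1.\tag{4}
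$$

A statement holds *for typical data* if, for every $\varepsilon>0$, it holds with probability at least $1-\varepsilon$ for all large $n$, with constants that may depend on $\varepsilon$. Lemma A.3 shows that typical data are regular.

For regular data, $\ell_i=T_0+(1+o(1))n\lambda_{0,i}$ and $\ell_i-\ell_{i+1}\ge cn\lambda_{0,i}$ for $i\le k$. Let $\lambda_i^\tau$ be the solution of $\psi_\tau(x)=\ell_i$ in the range of (3). The mean value theorem gives, uniformly on $\mathcal T_\kappa$,

$$
\frac{\lambda_i^\tau}{\lambda_{0,i}}-1=(1+o(1))\Big(\frac{\Delta_i}{\sqrt n}-b_i(\tau)\Big)=o(1).\tag{5}
$$

Three lemmas describe the posterior. The first excludes spurious spikes. The second shows that, given the bulk, the $i$-th spike is asymptotically normal around $\lambda_i^\tau$. The third bounds the bias $b_i(\tau)$ in (5).

**Lemma 3.1.** Assume A1–A5. For typical data, there are $\kappa,c>0$ such that

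$$
\pi(\tau\in\mathcal T_\kappa,\ h\le\kappa\mid\mathbf X_n)\ge1-e^{-cn}.
$$

**Lemma 3.2.** Assume A1–A5, and fix $\kappa$ and $C_1$. Uniformly over regular data, $\tau\in\mathcal T_\kappa$ and $h\le\kappa$, the posterior law of

$$
\big(\sqrt n(\lambda_{(i)}/\lambda_i^\tau-1)\big)_{i\le k}
$$

given $(\tau,h)$ converges to $N(0,2I_k)$ in total variation and has bounded second moments. Moreover, the event

$$
\mathcal B=\Big\{\max_{i\le k}|\lambda_{0,i}/\lambda_{(i)}-1|\le\delta_0/4\Big\}
$$

has conditional posterior probability at least $1-e^{-cn}$.

**Lemma 3.3.** Assume A1–A5. For typical data, there is a set $\mathcal G\subset\mathcal T_\kappa\times(0,\kappa]$ of values of $(\tau,h)$, with posterior probability at least $1-e^{-cn}$, on which

$$
|b_i(\tau)|\le C\Big(\frac{\sqrt K\,\gamma}{n\lambda_{0,i}^2}+\frac{|T-T_0|}{n\lambda_{0,i}}+\frac1n\Big),\qquad i\le k.
$$

In addition, $\mathbb E[(T-T_0)^2\mathbf 1_{\mathcal G}\mid\mathbf X_n]\le C(\gamma^2\wedge np)$.

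These lemmas yield the posterior convergence rate.

**Theorem 3.4.** Under A1–A5, for $i\le k$,

$$
\mathbb E\Big[\Big(\frac{\lambda_{(i)}-\lambda_{0,i}}{\lambda_{0,i}}\Big)^2\,\Big|\,\mathbf X_n\Big]^{1/2}=O_p\big(n^{-1/2}+\eta_i\big),
\qquad
\eta_i=\frac{\sqrt K\,\gamma}{n\lambda_{0,i}^2}+\frac{\gamma\wedge\sqrt{np}}{n\lambda_{0,i}} .
$$

Since $K\le n^2$, we always have $\eta_i=O(\sqrt\gamma/\lambda_{0,i})=o(1)$, so this bound is never worse than (1). If $p/(n\lambda_{0,i})$ is bounded, as (1) requires, then $\eta_i=O(\sqrt{\omega/p}+1/n)$. In general,

$$
\sqrt n\,\eta_i\le r_i+r_i^2,\qquad r_i=\omega^{1/4}\gamma^{3/4}/\lambda_{0,i}.\tag{6}
$$

The rate is therefore $n^{-1/2}$ whenever $r_i$ is bounded. This is optimal: even with all eigenvectors known, the problem is that of estimating a normal variance from $n$ observations.

To state the limit law, we use an estimator of the type studied by Mestre (2008) and Bai and Ding (2012),

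$$
\tilde\lambda_i=\Big(\sum_{j=i+1}^n\frac1{\ell_i-\ell_j}\Big)^{-1}.
$$

**Theorem 3.5.** Assume A1–A5 and $\lambda_{0,k}\succ\omega^{1/4}(p/n)^{3/4}$. Then the total variation distance between $N(0,2I_k)$ and the posterior law of

$$
\big(\sqrt n(\lambda_{(i)}/\tilde\lambda_i-1)\big)_{i\le k}
$$

tends to zero in probability. For $i\le k$,

$$
\mathbb E[\lambda_{(i)}\mid\mathbf X_n]=\xi_{0,i}^TS\xi_{0,i}+o_p(\lambda_{0,i}/\sqrt n),
$$

and the equal-tailed credible interval of level $1-\alpha$ for $\lambda_{(i)}$ contains $\lambda_{0,i}$ with probability tending to $1-\alpha$.

The posterior mean is thus asymptotically equivalent to the maximum likelihood estimator with known eigenvectors. The signal condition follows from that of Kim et al. (2025) as soon as $p\succ n\log n$. The next theorem shows that its exponent is sharp.

**Theorem 3.6.** Assume A1–A5, $p=O(n^2)$, $\lambda_{0,k+1}=\cdots=\lambda_{0,p}=1$ and $\lambda_{0,1}\prec\omega^{-1/4}(p/n)^{3/4}$. Then, for every $i\le k$ and $x>0$,

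$$
\pi\big(\sqrt n(\lambda_{(i)}/\lambda_{0,i}-1)<-x\mid\mathbf X_n\big)\to1
$$

in probability. In particular, the coverage of every equal-tailed credible interval of fixed level tends to zero.

The two thresholds differ by the factor $\omega^{1/2}=O(\sqrt{\log n})$. The proof shows why the failure occurs: the posterior bulk is more dispersed than the true bulk, so the posterior corrects the spikes too much.

Finally, the posterior identifies $k$ and retains the eigenvector rate of Kim et al. (2025, Theorem 3.5).

**Corollary 3.7.** Under A1–A5, the posterior probability that exactly $k$ eigenvalues of $\Sigma$ exceed $(p/n)^{2/3}$ tends to one in probability. For $i\le k$,

$$
\mathbb E\big[1-(\xi_{0,i}^T\xi_{(i)})^2\mid\mathbf X_n\big]=O_p\Big(\frac p{n\lambda_{0,i}}+\frac1n\Big).
$$

## 4 Conclusion

We showed that the SIW prior gives efficient estimation and asymptotically exact credible intervals for spiked eigenvalues when $p/n\to\infty$. For $p=O(n^2)$, we determined the signal strength needed for this up to a logarithmic factor.

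The results are asymptotic, and we report no numerical experiments. Coverage can be poor near the threshold. For $(n,p)=(50,500)$, where $\omega^{1/4}\gamma^{3/4}\approx6.7$, Kim et al. (2025) report SIW coverage of $0.65$ for a spike equal to $10$.

We have not treated a fixed $h$ with $p\succ n^2$, spikes between $(p/n)^{1/2}$ and $(p/n)^{2/3}$, or a growing number of spikes.

## Appendix

Throughout, A1–A5 hold, $n$ is large, and $c,C$ are positive constants that may change from line to line. By A1, every fixed power of $p\lambda_{0,1}$ is $e^{o(n)}$. Put $L=\sqrt\gamma$, so that $nL=p/L=\sqrt{np}$.

The Gram matrix $G=(X_s^TX_t)_{s,t\le n}$ has eigenvalues $\ell_1,\ldots,\ell_n$. If the covariance has eigenvalues $\Lambda$, the law $P_\Lambda$ of $G$ is that of

$$
\sum_{i\le k}\lambda_{(i)}Z_iZ_i^T+B,\qquad B=\sum_{j>k}\tau_jZ_jZ_j^T,\qquad Z_j\overset{iid}{\sim}N(0,I_n).
$$

We write $P_0$ for the true law, for which we take $Z_j=\lambda_{0,j}^{-1/2}(X_s^T\xi_{0,j})_{s\le n}$.

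### Asymptotic properties of the sample eigenstructure

**Lemma A.1.** Let $Z_j\overset{iid}{\sim}N(0,I_m)$ with $m\le n$, and let $w_j\ge0$. Put $E=\sum_jw_j(Z_jZ_j^T-I_m)$, $v=\sum_jw_j^2$ and $w_*=\max_jw_j$. Each of the following holds with probability at least $1-e^{-y}$:

$$
\|E\|\le C(\sqrt{vy}+w_*y)\quad(y\ge n),\qquad
\|E\|_*\le C(\sqrt{nvy}+w_*y)\quad(y\ge n^2).
$$

*Proof.* For symmetric $H$, Bernstein's inequality for weighted chi-squares gives $\operatorname{tr}(HE)\le C(\|H\|_F\sqrt{vt}+\|H\|w_*t)$ with probability at least $1-e^{-t}$. For the first bound, take $H=\pm uu^T$ with $u$ in a $1/4$-net of the sphere, of size at most $9^n$. For the second, take $H$ in a $1/2$-net of the spectral norm unit ball, of size at most $5^{n^2}$. ∎

Fix $\kappa$ and $i\le k$. Write $\lambda=\lambda_{0,i}$ and $w=z_i-T_0\sim n\lambda$. By Lemma A.1, there is $\rho=C\sqrt{np}\prec w$ such that, for all $\tau\in\mathcal T_\kappa$, the event

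$$
\Omega=\{\|B-T_0\|\le\rho,\ \max_j\|Z_j\|^2\le2n\}
$$

has probability at least $1-e^{-cn}$. Choose a smooth $f_i$, supported on $[T_0-2\rho,T_0+2\rho]$, with $|f_i'|\le C\rho$ and

$$
f_i(T_0+y)=\frac{y^2}{1-y/w}\qquad\text{for }|y|\le\rho .
$$

Let $F=\operatorname{tr}f_i(B)$ and $\bar F_i(\tau)=\mathbb EF$.

**Lemma A.2.** Uniformly over $\tau\in\mathcal T_\kappa$ and $r\ge2$,

$$
(\mathbb E|F-\bar F_i(\tau)|^r)^{1/r}\le Cnp(\sqrt r+r/n),\tag{7}
$$

$$
|b_i(\tau)|\le C\Big(\frac{|\bar F_i(\tau)-\bar F_i(\tau_0)|}{n^3\lambda^2}+\frac{|T-T_0|}{n\lambda}+\frac1n\Big).\tag{8}
$$

For $\tau=\tau_0$, we have $\lambda\operatorname{tr}(z_i-B)^{-1}=1+O_p(1/n)$.

*Proof.* As a function of the $Z_j$, $F$ satisfies $\|\nabla F\|\le C\rho(\sum_j\tau_j^2\|Z_j\|^2)^{1/2}$. By Gaussian concentration, the square root has $L^r$ norm at most $C(\sqrt{np}+L\sqrt r)$. Now (7) follows from the Maurey–Pisier inequality $\|F-\mathbb EF\|_{L^r}\le C\sqrt r\,\|\nabla F\|_{L^r}$ for smooth functions of a standard normal vector (Pisier, 1986).

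On $\Omega$,

$$
g:=\operatorname{tr}(z_i-B)^{-1}=\frac nw+\frac{\operatorname{tr}B-nT_0}{w^2}+\frac F{w^3}.
$$

Since $\operatorname{Var}(\operatorname{tr}B)\le Cnp$, (7) gives $\operatorname{Var}(g\mid\Omega)\le C/w^2$. Also

$$
\bar g_\tau:=\mathbb E[g\mid\Omega]=\frac nw+\frac{n(T-T_0)}{w^2}+\frac{\bar F_i(\tau)}{w^3}+O(e^{-cn})\sim\frac1\lambda .\tag{9}
$$

We next use the leave-one-out argument of Silverstein and Bai (1995). Let $B_j=B-\tau_jZ_jZ_j^T$, $g_j=\operatorname{tr}(z_i-B_j)^{-1}$ and $q_j=Z_j^T(z_i-B_j)^{-1}Z_j$. On $\Omega$ we have $\tau_jq_j\le CL/\lambda=o(1)$, and the Sherman–Morrison formula gives

$$
z_ig-n=\sum_j\frac{\tau_jq_j}{1-\tau_jq_j},\qquad|g-g_j|\le\frac{Cn\tau_j}{w^2}.
$$

The event $\{B_j\le T_0+\rho\}$ contains $\Omega$ and is independent of $Z_j$. On it, given $B_j$, the difference $q_j-g_j$ has mean zero and variance at most $Cn/w^2$. Hence

$$
\mathbb E[q_j-\bar g_\tau\mid\Omega]=O(n\tau_j/w^2+e^{-cn}),\qquad\mathbb E[(q_j-\bar g_\tau)^2\mid\Omega]=O(n/w^2).
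$$

Expand each summand to second order at $\bar g_\tau$ and take expectations. The total error is $O(np/w^2)+o(1)=o(1)$. Dividing by $\bar g_\tau$ gives

$$
z_i=\psi_\tau(1/\bar g_\tau)+o(\lambda).
$$

For $\tau=\tau_0$, (3) now yields $\lambda\bar g_{\tau_0}=1+o(1/n)$, which proves the last assertion. For general $\tau$, it yields $|b_i(\tau)|\le C\lambda|\bar g_\tau-\bar g_{\tau_0}|+o(1/n)$, and (9) gives (8). ∎

For $\Gamma\in O(p)$ and $j\le k$, define $D_j=\sum_{l\le j}(\ell_l-A_{ll})$ and

$$
e_j=\sum_{m\le j<l}\Gamma_{lm}^2=\sum_{l\le j<m}\Gamma_{lm}^2,\qquad e_0=0 .
$$

The matrix $(\Gamma_{lm}^2)$ is doubly stochastic, so $D_j\ge(\ell_j-\ell_{j+1})e_j\ge0$. For regular data and $i\le k$, it follows that

$$
1-\Gamma_{ii}^2\le e_{i-1}+e_i\le C\sum_{j\le i}\frac{D_j}{n\lambda_{0,j}}.\tag{10}
$$

**Lemma A.3.** Typical data are regular. For $i\le k$,

$$
\Delta_i=\sqrt n\Big(\frac{\|Z_i\|^2}n-1\Big)+o_p(1)=\sqrt n\Big(\frac{\tilde\lambda_i}{\lambda_{0,i}}-1\Big)+o_p(1).
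$$

The $i$-th column $\hat\xi_i$ of $Q$ satisfies $1-(\hat\xi_i^T\xi_{0,i})^2=O_p(\gamma/\lambda_{0,i}+1/n)$.

*Proof.* Interlacing gives $s_j(B)\le\ell_j\le s_{j-k}(B)$ for $k<j\le n$. Together with $P_0(\Omega)\to1$ and $\operatorname{Var}(\operatorname{tr}B)=O(np)$, this proves the first two conditions in (4).

Let $\Lambda_1=\operatorname{diag}(\lambda_{0,1},\ldots,\lambda_{0,k})$. For small symmetric $E$,

$$
s_i\big(\Lambda_1^{1/2}(I_k+E)\Lambda_1^{1/2}\big)=\lambda_{0,i}\big(1+E_{ii}+O(\|E\|^2)\big).\tag{11}
$$

Indeed, the left side, say $x$, equals $\lambda_{0,i}(1+O(\|E\|))$ by the min-max principle. The matrix $I_k+E-x\Lambda_1^{-1}$ is singular. By A3, deleting its $i$-th row and column leaves a matrix with bounded inverse. The Schur complement must therefore vanish, which is (11).

We now reduce to a $k\times k$ problem, as in Benaych-Georges and Nadakuditi (2011). Let $Z=(Z_1,\ldots,Z_k)$, $z=z_i+t\sqrt n\lambda_{0,i}$ and $\mathcal R=(z-B)^{-1}$. On $\Omega$, the derivative of $\operatorname{tr}\mathcal R$ in $z$ is $-(1+o(1))/(n\lambda_{0,i}^2)$. By Lemma A.2, uniformly for bounded $t$,

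$$
\lambda_{0,i}\operatorname{tr}\mathcal R=1-t/\sqrt n+o_p(n^{-1/2}).\tag{12}
$$

On $\Omega$ we also have $\|\mathcal R-n^{-1}\operatorname{tr}\mathcal R\|_F\le C\sqrt n\rho/w^2=o(n^{-1/2}/\lambda_{0,i})$. Since $Z$ is independent of $B$,

$$
Z^T\mathcal RZ=(\operatorname{tr}\mathcal R)\{Z^TZ/n+o_p(n^{-1/2})\}.
$$

By Sylvester's law of inertia, $\ell_i>z$ if and only if $s_i(\Lambda_1^{1/2}Z^T\mathcal RZ\Lambda_1^{1/2})>1$. By (11) and (12), the event $\Delta_i>t$ thus takes the form $\sqrt n(\|Z_i\|^2/n-1)+o_p(1)>t$. Applying this on finite grids of $t$ proves the first expansion, and with it the third condition in (4).

Interlacing also gives $1/\tilde\lambda_i=\operatorname{tr}(\ell_i-B)^{-1}+O_p(1/(n\lambda_{0,i}))$. The second expansion follows from (12) at $t=\Delta_i$.

Finally, take $\Gamma=Q^T(\xi_{0,1},\ldots,\xi_{0,p})$, so that $A_{ll}=\lambda_{0,l}\|Z_l\|^2$. Weyl's inequality, the identity $\sum_{l\le k}s_l(G-B)=\sum_{l\le k}A_{ll}$ and (11) give

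$$
D_j\le j\|B\|+\sum_{l=j+1}^k\{A_{ll}-s_l(G-B)\}=O_p(p+\lambda_{0,j}).
$$

Now apply (10). ∎

### Prior mass and tests

After $U$ is integrated out, the likelihood depends on the data only through $G$. The posterior of $\Lambda$ is therefore its posterior in the experiment $G\sim P_\Lambda$.

**Lemma A.4.** For every $\varepsilon>0$ there is $x>1$ with the following property. Let $\mathcal D$ be a measurable set of pairs $(\Lambda,G)$ such that $P_\Lambda((\Lambda,G)\in\mathcal D)\le e^{-xK}$ for every $\Lambda$. Then $\pi((\Lambda,G)\in\mathcal D\mid\mathbf X_n)\le e^{-K}$ with $P_0$-probability at least $1-\varepsilon$.

*Proof.* Let $\bar P=\int P_\Lambda\,\pi(d\Lambda)$, and let $\mathcal F$ be the event that the conclusion fails. Markov's inequality gives $\bar P(\mathcal F)\le e^{-(x-1)K}$. The entropy inequality

$$
P_0(\mathcal F)\log\{1/\bar P(\mathcal F)\}\le\mathrm{KL}(P_0\|\bar P)+\log2
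$$

shows that it suffices to prove $\mathrm{KL}(P_0\|\bar P)\le CK$.

For any set $\mathcal N$, Jensen's inequality gives

$$
\mathrm{KL}(P_0\|\bar P)\le-\log\pi(\mathcal N)+\sup_{\Lambda\in\mathcal N}\mathrm{KL}(P_0\|P_\Lambda).
$$

We require $\lambda_i\in[\lambda_{0,i},2\lambda_{0,i}]$ for $i\le k$. For $h$ in a compact subset of $(0,\infty)$, this has probability $e^{-o(n)}$. By data processing, these coordinates add $O(n)$ to the divergence. Write the remaining coordinates as $\tau=\tau_0+v$. It remains to compare the two laws of $B$.

Let $q=p-k$, let $V$ be a uniform $q\times n$ matrix with orthonormal columns, and put $\Phi_\tau=V^T\operatorname{diag}(\tau)V$. By the polar decomposition, $B$ has the law of $Y^{1/2}\Phi_\tau Y^{1/2}$, with an independent $Y\sim\operatorname{Wishart}(q,I_n)$. This matrix has the same eigenvalues as $\Phi_\tau^{1/2}Y\Phi_\tau^{1/2}$, and both have orthogonally invariant laws. Hence $B$ is a mixture over $V$ of $\operatorname{Wishart}(q,\Phi_\tau)$ laws.

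By convexity, and bounding each divergence by its symmetrization, the divergence between the two laws of $B$ is at most

$$
\frac q2\,\mathbb E\operatorname{tr}(\Phi_\tau^{-1}\Phi_v\Phi_{\tau_0}^{-1}\Phi_v)\le\frac q{2c_0}\mathbb E\big[\|\Phi_\tau^{-1}\|\,\|\Phi_v\|_F^2\big].
$$

The diagonal entries of $\Phi_v$ have second moment $\{(\sum v_j)^2+2\sum v_j^2\}/\{q(q+2)\}$. The other entries have second moment at most $\sum v_j^2/\{q(q-1)\}$. Thus

$$
q\,\mathbb E\|\Phi_v\|_F^2\le\frac Cp\Big\{n\Big(\sum v_j\Big)^2+n^2\sum v_j^2\Big\}.\tag{13}
$$

*Case $p=O(n^2)$.* If $h$ is random, restrict it to $[1,2]$. Take $s=c\sqrt p/n\le c_0/2$, and require $\max|v_j|\le s$ and $|\sum v_j|\le s\sqrt q$. By Chebyshev's inequality, this set fills at least two thirds of the cube $[-s,s]^q$. The inverse-gamma density is bounded below on $[c_0/2,2C_0]$, so the prior mass is at least $(cs)^q\ge e^{-Cp\omega}$. Also $\|\Phi_\tau^{-1}\|\le2/c_0$, and (13) is $O(p)$. Since $p\omega\le CK$ in this case, the claim follows.

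*Case $p>n^2$ under A5(ii).* Here $K=n^2$. Restrict $h$ to $[h_0,h_0+p^{-1/2}]$, where $h_0=(2a-4)T_0/q$. This interval has prior mass at least $cp^{-1/2}$. Given such $h$, the $\tau_j$ have mean $T_0/q+O(p^{-1/2})$ and bounded variance. With conditional probability at least $1/2$, we therefore have

$$
\Big|\sum v_j\Big|\le C\sqrt p,\qquad\sum v_j^2\le Cp,\qquad\min_j\tau_j\ge1/p,\qquad\#\{j:\tau_j\ge c\}\ge q/2 .
$$

For such $\tau$, the usual bounds on the extreme singular values of tall Gaussian matrices give $\|\Phi_\tau^{-1}\|\le C$ except with probability $e^{-cp}$. On the exceptional event, $\|\Phi_\tau^{-1}\|\le p$ and $\|\Phi_v\|_F^2\le Cp$. By (13), the divergence is $O(n^2)$. ∎

**Lemma A.5.** Given $C_1$ and $x>1$, there is $C_2$ such that

$$
P_\Lambda\Big(\max_{k<j\le n}|\ell_j-T_0|\le C_1\sqrt{np}\Big)\le e^{-xn^2}
$$

for every $\Lambda$ that violates one of the inequalities

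$$
\sum_{j\le p}(\lambda_j\wedge L)^2\le C_2p,\qquad\Big|\sum_{j\le p}(\lambda_j\wedge L)-T_0\Big|\le C_2\sqrt{np}.\tag{14}
$$

*Proof.* Call an event negligible if its probability is $O(e^{-(x+1)n^2})$. Let $m=\lfloor n/2\rfloor$ and $r=\lfloor n/20\rfloor$. For a $q\times q$ standard Gaussian matrix and $r\le q/2$, Szarek (1991, Theorem 1.2) gives

$$
P(s_{q-r+1}\le tr/\sqrt q)\le(Ct)^{r^2},\qquad t>0 .
$$

Hence there is $\delta>0$ such that $\{s_{q-r+1}\le\delta\sqrt n\}$ is negligible for $q=m$ and $q=3r$.

On the event in the lemma, $G-T_0$ is the sum of a matrix of rank at most $k$ and a matrix of norm at most $C_1\sqrt{np}$. An off-diagonal $m\times m$ block $G_{12}$ of $G$ then satisfies $s_{k+1}(G_{12})\le C_1\sqrt{np}$.

The block $G_{12}$ has the law of $B_2^{1/2}Y$. Here $B_2=\sum_j\lambda_j^2Z_jZ_j^T$ with $Z_j\sim N(0,I_m)$, and $Y$ is an independent $m\times m$ standard Gaussian matrix. Intersecting subspaces gives

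$$
s_{r+1}(B_2^{1/2}Y)\ge s_{2r}(B_2)^{1/2}s_{m-r+1}(Y).
$$

So the event in the lemma is negligible whenever $\{s_{2r}(B_2)\le(C_1/\delta)^2p\}$ is negligible. For large $C'$, this happens in each of two cases.

- If $\lambda_{(3r)}\ge C'L$, keep only the $3r$ largest terms of $B_2$ and apply Szarek's bound to a $3r\times3r$ submatrix. This gives $s_{2r}(B_2)\ge(C'\delta)^2p$ outside a negligible event.
- If $v=\sum_j(\lambda_j\wedge L)^2\ge C'p$, let $B_2'\le B_2$ have weights $(\lambda_j\wedge L)^2$. Outside a negligible event, Lemma A.1 gives $\|B_2'-v\|_*\le C_x(n\sqrt{pv}+np)\le mv/4$. Then at least half the eigenvalues of $B_2'$ are at least $v/2$.

Suppose that neither case occurs. Then the first inequality in (14) holds, and at most $C'n$ of the $\lambda_j$ exceed $L$. Let $G'$ be $G$ with the terms of the $3r$ largest $\lambda_j$ removed, and let $T'=\sum_{j>3r}\lambda_{(j)}$. We have $|T'-\sum_j\lambda_j\wedge L|\le C\sqrt{np}$.

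The weights of $G'$ are at most $C'L$, and their squares sum to $O(p)$. By Lemma A.1, $\|G'-T'\|_*\le Cn\sqrt{np}$ outside a negligible event. Then fewer than $r$ eigenvalues of $G'$ are farther than $C\sqrt{np}$ from $T'$, after enlarging $C$. Since $s_m(G')\le\ell_m\le s_{m-3r}(G')$, we get $|\ell_m-T'|\le C\sqrt{np}$. If the second inequality in (14) fails with $C_2$ large, this contradicts $|\ell_m-T_0|\le C_1\sqrt{np}$. ∎

### Integrals over the orthogonal group

For vectors $\mu,\ell\in[0,\infty)^q$ and $\Gamma\in O(q)$, put $A=\Gamma^T\operatorname{diag}(\ell)\Gamma$ and $M=\Gamma\operatorname{diag}(\mu)\Gamma^T$. With $d\Gamma$ the Haar probability measure, define

$$
\mathcal I(\mu,\ell)=\int\exp\Big(-\frac12\sum_j\mu_jA_{jj}\Big)d\Gamma .
$$

Let $\langle\cdot\rangle_{\mu,\ell}$ be the expectation under the density proportional to the integrand. The function $\mathcal I$ is symmetric, log-convex and coordinatewise nonincreasing in $\mu$.

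With $\mu_j=1/\lambda_j$, the posterior of $\Gamma$ given $(\Lambda,h)$ is $\langle\cdot\rangle_{\mu,\ell}$, and

$$
\pi(\mu\mid h,\mathbf X_n)\propto\mathcal I(\mu,\ell)\prod_j\mu_j^{\nu/2-1}e^{-h\mu_j/2}.\tag{15}
$$

The explicit factor in the next lemma is familiar from the large-sample expansion of Anderson (1965). Related exact recursions were given by Guhr and Kohler (2002) and Bergère and Eynard (2009).

**Lemma A.6.** Suppose $\mu_1<\mu_j$ and $\ell_1>\ell_j$ for all $j\ge2$. Let $\mu',\ell'$ omit the first coordinate, and put $W'=\operatorname{diag}(\ell')$. Then, for a constant $C_q$ depending only on $q$,

$$
\mathcal I(\mu,\ell)=C_q\,e^{-\mu_1\ell_1/2}\prod_{j\ge2}\{(\mu_j-\mu_1)(\ell_1-\ell_j)\}^{-1/2}\;\mathcal I(\mu',\ell')\,R,
$$

where

$$
R=\mathbb E\big[\{1-\zeta^T(M'-\mu_1)^{-1}\zeta\}_+^{-1/2}\big].
$$

Here $M'$ has the law of $M$ under $\langle\cdot\rangle_{\mu',\ell'}$, the vector $\zeta\sim N(0,(\ell_1-W')^{-1})$ is independent of $M'$, and $x_+^{-1/2}=0$ for $x\le0$.

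*Proof.* Subtracting $\mu_1$ from every $\mu_j$ multiplies both sides by the same factor, so assume $\mu_1=0$. Put $D=\operatorname{diag}(\mu')$. Let $y$ consist of the last $q-1$ entries of the first row of a Haar matrix $\Gamma$. Its density is proportional to $(1-\|y\|^2)_+^{-1/2}$. With $v=D^{1/2}y$, we have $M_{11}=\|v\|^2$.

The lower right block $\Gamma_{22}$ satisfies $\Gamma_{22}^T\Gamma_{22}=I-yy^T$. The lower right block $\Gamma_{22}D\Gamma_{22}^T$ of $M$ therefore has the eigenvalues of $D-vv^T$. Given $y$, its law is orthogonally invariant. Hence $\mathcal I(\mu,\ell)$ is a constant multiple of

$$
(\det D)^{-1/2}\iint\exp\Big\{-\frac{\ell_1\|v\|^2}2-\frac12\operatorname{tr}\big(W'O(D-vv^T)O^T\big)\Big\}(1-v^TD^{-1}v)_+^{-1/2}\,dv\,dO,
$$

where $O$ is Haar on $O(q-1)$. Substitute $\zeta=Ov$ and $M'=ODO^T$. The exponent becomes $-\frac12\zeta^T(\ell_1-W')\zeta-\frac12\operatorname{tr}(W'M')$. Normalizing the two factors proves the lemma. ∎

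**Lemma A.7.** Let all $\mu_j>0$. The matrix $\langle A\rangle_{\mu,\ell}$ is diagonal, and its diagonal entries $m_j$ satisfy

$$
m_i-m_j=(\mu_j-\mu_i)\langle A_{ij}^2\rangle.\tag{16}
$$

If $m_*=\max_jm_j$ and $0\le t_j\le1/\mu_j$, then

$$
m_*^2\le m_*\Big(\max_j\ell_j-\sum_jt_j\Big)+\sum_jt_jm_j.\tag{17}
$$

*Proof.* Sign changes of the columns of $\Gamma$ show that $\langle A\rangle$ is diagonal. Under a rotation of columns $i$ and $j$, the derivatives of $A_{ii}$, $A_{jj}$ and $A_{ij}$ are $2A_{ij}$, $-2A_{ij}$ and $A_{jj}-A_{ii}$. The derivative of $A_{ij}\exp(-\frac12\sum_l\mu_lA_{ll})$ has Haar integral zero, which gives (16).

Choose $i$ with $m_i=m_*$. By (16), $\langle A_{ij}^2\rangle\ge t_j(m_*-m_j)$ for $j\ne i$. Therefore

$$
m_*\max_j\ell_j\ge\langle(A^2)_{ii}\rangle\ge m_*^2+\sum_jt_j(m_*-m_j).\qquad∎
$$

Now let the data be regular, let $\tau\in\mathcal T_\kappa$, and put $\theta=1/(4\kappa L)$. Take $\mu_j=1/\tau_j$ for $j>k$ and $0<\mu_1<\cdots<\mu_k\le\theta$. Applying Lemma A.6 $k$ times gives

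$$
\mathcal I(\mu,\ell)=C(\tau,\ell)\prod_{i<j\le k}(\mu_j-\mu_i)^{-1/2}\prod_{i\le k}\Big\{R_i\,e^{-\mu_i\ell_i/2}\prod_{j>k}(1-\mu_i\tau_j)^{-1/2}\Big\}.\tag{18}
$$

Here $R_i$ is the factor $R$ of the $i$-th application, and $C(\tau,\ell)$ does not depend on $\mu_1,\ldots,\mu_k$.

**Lemma A.8.** In (18), $R_i\le C\ell_1$. If in addition $\mu_{j+1}-\mu_j\ge c'/\lambda_{0,j}$ for all $j<k$ and a fixed $c'>0$, then, uniformly,

$$
R_i=(1+o(1))\{\ell_i/(n\lambda_{0,i})\}^{1/2}.
$$

*Proof.* Write $\lambda=\lambda_{0,i}$, and let primes refer to the coordinates $j>i$. The matrix $F_0=(M'-\mu_i)^{-1}$ has eigenvalues $\alpha_j=1/(\mu_j-\mu_i)$. Given $M'$, the variable $\ell_i\zeta^TF_0\zeta$ has the law of $g^T(F_0+F_1)g$, where $g$ is standard normal and

$$
F_1=F_0^{1/2}W'(\ell_i-W')^{-1}F_0^{1/2}\ge0 .
$$

For $j>k$ we have $\alpha_j\ge\tau_j$, and the two largest $\tau_j$ are at least $(T-\kappa L)/p\ge c$. The quadratic form $g^T(F_0+F_1)g$ thus has a bounded density. The density of $\zeta^TF_0\zeta$ is then at most $C\ell_i$, so the conditional expectation defining $R_i$ is at most $C\ell_i$ for every $M'$. This proves the first assertion.

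Under the gap condition, $\alpha_j\le C\lambda$ for all $j>i$, and $\alpha_j\le\tau_j+2\theta\tau_j^2\le2\tau_j$ for $j>k$. Hence

$$
\operatorname{tr}F_0=T_0+o(n\lambda),\qquad\|F_0\|_F=o(n\lambda),\qquad\operatorname{tr}F_1\le\frac{CY}{n\lambda},
$$

where $Y=\operatorname{tr}(F_0W')=\sum_{j>i}\alpha_jA'_{jj}$.

To bound $Y$, take $\epsilon=c/\lambda^2$ so small that $\epsilon\alpha_j\le1/(2\alpha_j)\le\mu_j/2$. Let $m_j=\langle A'_{jj}\rangle_{\mu'-\epsilon\alpha,\ell'}$ and $m_*=\max_jm_j$. Since $\sum_jm_j=\operatorname{tr}W'\le Cn(p+\lambda)$, the Cauchy–Schwarz inequality and A4 give

$$
\sum_{j>k}\tau_jm_j\le C\{np(p+\lambda)m_*\}^{1/2}=o\big((n\lambda)^{3/2}\big)\sqrt{m_*}.
$$

Apply (17) with $t_j=\tau_j$ for $j>k$ and $t_j=0$ otherwise. As $\ell_{i+1}-T\le Cn\lambda$, we obtain $m_*\le Cn\lambda$, and then $\sum_j\alpha_jm_j=o(n^2\lambda^2)$. By log-convexity of $\mathcal I$,

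$$
\log\langle e^{\epsilon Y/2}\rangle_{\mu',\ell'}\le\frac\epsilon2\sum_j\alpha_jm_j=o(n^2).
$$

For each fixed small $\delta>0$, the event $Y>\delta n^2\lambda^2$ therefore has probability at most $e^{-c\delta n^2}$. By the first part of the proof, it contributes $o(1)$ to $R_i$.

Condition on an $M'$ with $Y\le\delta n^2\lambda^2$. The variable

$$
\Xi=\{\ell_i-g^T(F_0+F_1)g\}/(n\lambda)
$$

has mean $1+O(\delta)$ and variance $O(\delta^2)$. Sums of independent gamma variables are self-decomposable, and self-decomposable laws are unimodal (Yamazato, 1978). So $\Xi$ is unimodal.

By Chebyshev's inequality, the density of $\Xi$ is $O(\delta^2)$ at some point of $[1/2,3/4]$ and at least $1$ at some point of $[3/4,5/4]$. Unimodality makes it $O(\delta^2)$ on all of $[0,1/2]$. Since $x^{-1/2}$ is Lipschitz on $[1/2,\infty)$, we get $\mathbb E[\Xi_+^{-1/2}\mid M']=1+O(\delta)$.

Finally, $R_i=\{\ell_i/(n\lambda)\}^{1/2}\,\mathbb E\,\Xi_+^{-1/2}$ and $\ell_i/(n\lambda)\ge1/2$. Letting $\delta\downarrow0$ completes the proof. ∎

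### Proof of Lemma 3.1

*Step 1: a preliminary event.* Let $\mathcal G_0$ be the event that (14) holds, $h\le C$, and $\langle A_{jj}\rangle_{\mu,\ell}\le3\nu\lambda_j$ for all $j$. We claim that, for typical data, it has posterior probability at least $1-e^{-cn}$.

For (14), combine Lemmas A.3–A.5, using $n\le K\le n^2$. Under (14), at most $C_2n$ eigenvalues exceed $L$, and the others sum to $O(p)$. Hence $\sum_j\mu_j\ge cp$, and (2) gives $h\le C$ except with probability $e^{-cp}$. Finally, Jensen's inequality and (2) give

$$
\mathbb E\big[\exp\{\langle A_{jj}\rangle/(4\lambda_j)\}\mid\mathbf X_n\big]\le2^{\nu/2}.
$$

The last requirement thus fails with probability at most $p\,2^{\nu/2}e^{-3\nu/4}$.

*Step 2: the bulk part of $A$.* Fix $(\Lambda,h)\in\mathcal G_0$, and order $\mu_1\le\cdots\le\mu_p$. Let $W_2=\operatorname{diag}(\ell_{k+1},\ldots,\ell_p)$, and let $v_j$ consist of the last $p-k$ entries of column $j$ of $\Gamma$. We show that

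$$
\langle v_j^TW_2v_j\rangle\le C\sqrt{np}\qquad\text{for all }j.\tag{19}
$$

Let $M_2=\sum_j\mu_jv_jv_j^T$ be the lower right block of $M$. Given $\Gamma$, draw $O\in O(p-k)$ with density proportional to $\exp\{-\frac12\operatorname{tr}(W_2OM_2O^T)\}$. This is a Gibbs update, so $\operatorname{diag}(I_k,O)\Gamma$ has the same law as $\Gamma$. With $\bar W=\mathbb E[O^TW_2O\mid\Gamma]$, it follows that

$$
\langle v_j^T\bar Wv_j\rangle=\langle v_j^TW_2v_j\rangle\le\langle A_{jj}\rangle .
$$

Apply Lemma A.7 to $O$ in the eigenbasis of $M_2$. For $m_*=\|\bar W\|$, it gives

$$
m_*^2\le m_*\{\ell_{k+1}-\operatorname{tr}(M_2+1/L)^{-1}\}+\operatorname{tr}\{(M_2+1/L)^{-1}\bar W\}.
$$

Put $x_j=\lambda_j\wedge L$, so that $x_j-x_j^2/L\le(\mu_j+1/L)^{-1}\le x_j$. Interlacing and (14) give

$$
\operatorname{tr}(M_2+1/L)^{-1}\ge\sum_{j>k}(\mu_j+1/L)^{-1}\ge T_0-C\sqrt{np}.
$$

The inverse of a principal block of a positive definite matrix is at most the same block of the inverse. Hence $(M_2+1/L)^{-1}\le\sum_jx_jv_jv_j^T$. Separating the at most $C_2n$ indices with $\lambda_j>L$, we obtain

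$$
\operatorname{tr}\{(M_2+1/L)^{-1}\bar W\}\le C_2nLm_*+\sum_{\lambda_j\le L}\lambda_jv_j^T\bar Wv_j .
$$

The last sum has mean at most $3\nu C_2p$. With (4), we conclude that $\langle m_*^2\rangle\le C\sqrt{np}\langle m_*\rangle+Cnp$. Thus $\langle m_*\rangle\le C\sqrt{np}$, and (19) follows from $\|v_j\|\le1$.

*Step 3: no further spike.* Let $w=(w_1\ge\cdots\ge w_{k+1})$ be the eigenvalues of the leading $(k+1)\times(k+1)$ block of $A$. This block is $(v_i^TW_2v_j)$ plus a positive semidefinite matrix of rank at most $k$. By (19), $\langle w_{k+1}\rangle\le CnL$.

Suppose $\mu_{k+1}\le1/(\kappa_1L)$, where $\kappa_1>1$. Let $\mu^u$ be $\mu$ with $\mu_{k+1}$ replaced by $u\in[1/L,2/L]$. For increasing $x\in[0,2]^{k+1}$,

$$
c(1+\ell_1)^{-(k+1)^2}\le\mathcal I(x,w)\exp\Big(\frac12\sum_jx_jw_j\Big)\le1 .
$$

The upper bound is von Neumann's trace inequality. The lower bound follows by integrating over a ball of radius $1/(1+\ell_1)$ around the identity.

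Average over rotations of the first $k+1$ columns of $\Gamma$, and then use Jensen's inequality. This gives

$$
\frac{\mathcal I(\mu^u,\ell)}{\mathcal I(\mu,\ell)}
=\Big\langle\frac{\mathcal I((\mu_1,\ldots,\mu_k,u),w)}{\mathcal I((\mu_1,\ldots,\mu_{k+1}),w)}\Big\rangle
\ge e^{-o(n)}e^{-u\langle w_{k+1}\rangle/2}\ge e^{-Cn}.
$$

By (15), the posterior density of the unordered eigenvalues at $(\mu,h)$ is at most $(L\mu_{k+1})^{\nu/2-1}e^{Cn}$ times its value at $(\mu^u,h)$. The constant $C$ does not depend on $\kappa_1$.

Average over $u$, integrate over $\mu_{k+1}\le1/(\kappa_1L)$ and the other variables, and sum over the $p$ possible labels of $\lambda_{(k+1)}$. We obtain

$$
\pi(\mathcal G_0,\ \lambda_{(k+1)}\ge\kappa_1L\mid\mathbf X_n)\le p\,\kappa_1^{-\nu/2}e^{Cn}\le e^{-n}
$$

for large $\kappa_1$. Finally, (14) and $\lambda_{(k+1)}\le\kappa_1L$ imply $\tau\in\mathcal T_\kappa$ for large $\kappa$, because at most $C_2n$ eigenvalues exceed $L$. ∎

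### Proof of Lemma 3.2

Let $\mu_i=1/\lambda_{(i)}$ and $u_i=1/\lambda_i^\tau$. For $0<x\le\theta$, define

$$
\phi_i(x)=\frac n2\log x-\frac{\ell_ix}2-\frac12\sum_{j>k}\log(1-x\tau_j).
$$

Then $\phi_i'(x)=\{\psi_\tau(1/x)-\ell_i\}/2$, which vanishes at $u_i$. By (3), $\phi_i''(x)\le-n/(4x^2)$, and $\phi_i''(x)=-(1+o(1))n/(2x^2)$ for $x\le2u_i$. In particular,

$$
\phi_i(x)-\phi_i(u_i)\le-\frac n4J(x/u_i),\qquad J(y)=y-1-\log y.\tag{20}
$$

By (15), the conditional density of $(\mu_1,\ldots,\mu_k)$ is proportional to

$$
q(\mu)=\frac{\mathcal I(\mu,\ell)}{C(\tau,\ell)}\prod_{i\le k}\mu_i^{a-2+n/2}e^{-h\mu_i/2-\phi_i(u_i)}
$$

on the set $0<\mu_1<\cdots<\mu_k<1/\max_j\tau_j$. Note that $1/\max_j\tau_j\le C$.

*On $\mathcal B$.* By A3, $\mu_{i+1}-\mu_i\ge\delta_0\mu_{i+1}/2$ for $i<k$, so the gap condition of Lemma A.8 holds. By (18),

$$
q(\mu)=r(\mu)\exp\Big[\sum_{i\le k}\{\phi_i(\mu_i)-\phi_i(u_i)\}\Big],
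$$

where $r(u)\ge e^{-o(n)}$. The ratio $r(\mu)/r(u)$ is bounded on $\mathcal B$, and it tends to one when all $\mu_i/u_i\to1$.

In the variables $t_i=\sqrt n(u_i/\mu_i-1)$, the function $q/r(u)$ thus converges locally uniformly to $e^{-\|t\|^2/4}$. By (20), it is at most $Ce^{-c\|t\|^2}$ on $\mathcal B$. The Jacobian, divided by its value at $t=0$, is bounded on $\mathcal B$ and tends locally uniformly to one. Dominated convergence proves the limit law and the moment bound for the law restricted to $\mathcal B$. It also gives $\int_{\mathcal B}q\ge e^{-o(n)}$.

*Off $\mathcal B$.* Put

$$
\mu_i^\flat=\Big(1-\frac{k-i}n\Big)(\mu_i\wedge\theta),\qquad i\le k .
$$

Then $\mu_i^\flat\le\mu_i$, and $\mu_j^\flat-\mu_i^\flat\ge\mu_j^\flat/n$ for $i<j$. Use the monotonicity of $\mathcal I$, formula (18) at $\mu^\flat$, and the bound $R_i\le C\ell_1$. They give, on the whole domain,

$$
q(\mu)\prod_{i\le k}(1+t_i^2)\le e^{o(n)}\prod_{i\le k}\Big(\frac{\mu_i^\flat}{u_i}\Big)^{-k-3}\Big(1\vee\frac{\mu_i}\theta\Big)^{n/2}\exp\Big\{-\frac n4J\Big(\frac{\mu_i^\flat}{u_i}\Big)\Big\}.
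$$

Consider the integral of the $i$-th factor over three ranges.

- Over $|\mu_i\lambda_{0,i}-1|\le\delta_0/4$, it is $O(1)$.
- Over the rest of $(0,\theta]$, it is at most $e^{-cn}$, because $\mu_i^\flat/u_i$ stays away from $1$.
- Over $(\theta,C]$, it is at most $\exp(Cn\log\gamma-cn\lambda_{0,i}/L)\le e^{-n}$, because $\lambda_{0,i}/L\succ\gamma^{1/6}$.

Hence $\int_{\mathcal B^c}q\prod_i(1+t_i^2)\le e^{-cn}$. All assertions follow, and every estimate is uniform as stated. ∎

### Proof of Lemma 3.3

Take $\kappa$ from Lemma 3.1. Since $G-B$ has rank at most $k$,

$$
|\operatorname{tr}f_i(G)-\operatorname{tr}f_i(B)|\le k\int|f_i'|\le Cnp .
$$

Apply (7) with $r=xK$ and Markov's inequality. For every $\Lambda$ with $\tau\in\mathcal T_\kappa$,

$$
P_\Lambda\big(|\operatorname{tr}f_i(G)-\bar F_i(\tau)|>C_xnp\sqrt K\big)\le e^{-xK}.
$$

Use this bound once at the true parameter and once in Lemma A.4. Together with Lemma 3.1, it shows that for typical data the set

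$$
\mathcal G=\Big\{(\tau,h)\in\mathcal T_\kappa\times(0,\kappa]:\ \max_{i\le k}|\bar F_i(\tau)-\bar F_i(\tau_0)|\le Cnp\sqrt K\Big\}
$$

has posterior probability at least $1-e^{-cn}$. The bound on $b_i$ now follows from (8).

For the trace, we first bound $D_j$, with the columns of $\Gamma$ ordered by the eigenvalues. On $\mathcal G\cap\mathcal B$, add $t_j$ to $\mu_1,\ldots,\mu_j$, where $t_j=c/\lambda_{0,j}$ for $j<k$ and $t_k=\theta/2$. Call the result $\mu^+$. For small $c$, every gap among the first $k$ coordinates keeps at least half its length, and $\mu_k^+\le\theta$. By (18) and Lemma A.8,

$$
\langle e^{t_jD_j/2}\rangle=\exp\Big(\frac{t_j}2\sum_{i\le j}\ell_i\Big)\frac{\mathcal I(\mu^+,\ell)}{\mathcal I(\mu,\ell)}\le Ce^{Ct_jp}.
$$

Since $D_j\ge0$, it follows that

$$
\langle D_k^2\rangle\le Cp^2,\qquad\langle D_j\rangle\le C(p+\lambda_{0,j})\quad(j\le k).\tag{21}
$$

Return to unordered labels. Let $\mathcal H$ be the intersection of $\mathcal G\cap\mathcal B$ with the event that $\nu/2\le c_j/\lambda_j\le2\nu$ for all $j$. By (2) and Lemma 3.2, $\pi(\mathcal H^c\mid\mathbf X_n)\le e^{-cn}$.

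The index set $\mathcal S=\{j:c_j\le2\nu\kappa L\}$ depends only on $(\Gamma,h)$. On $\mathcal H$, it is exactly the set of labels of the bulk, and $\sum_{\mathcal S}c_j^2\le4\nu^2\kappa p$. Given $(\Gamma,h)$, the $\lambda_j$ are independent, with means $c_j/(\nu-2)$ and variances $O(c_j^2/n^3)$. Therefore

$$
\mathbb E\Big[\Big(T-\frac{\sum_{\mathcal S}c_j}{\nu-2}\Big)^2\mathbf 1_{\mathcal H}\,\Big|\,\mathbf X_n\Big]\le C\gamma .
$$

On $\mathcal H$, (4) gives

$$
\sum_{\mathcal S}c_j=(p-k)h+\sum_{j>k}\ell_j+D_k=nT_0+O(p)+D_k .
$$

With (21), we obtain $\mathbb E[(T-T_0)^2\mathbf 1_{\mathcal H}\mid\mathbf X_n]\le C\gamma^2$. Since $(T-T_0)^2\le\kappa^2np$ on all of $\mathcal G$, the lemma follows. ∎

### Proof of Theorem 3.4

For typical data, Lemma 3.2 and (5) give, on $\mathcal G$,

$$
\mathbb E[(\lambda_{(i)}/\lambda_{0,i}-1)^2\mid\tau,h,\mathbf X_n]\le C\{1/n+b_i(\tau)^2\}.
$$

By Lemma 3.3, $\mathbb E[b_i(\tau)^2\mathbf 1_{\mathcal G}\mid\mathbf X_n]\le C(\eta_i^2+n^{-2})$. From (2) and $c_j\le\ell_1+h$,

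$$
\mathbb E[h^4+\lambda_{(1)}^4\mid\mathbf X_n]\le e^{o(n)}.\tag{22}
$$

By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $e^{-cn}$. ∎

### Proof of Theorem 3.5

By (6) and Lemma 3.3, $\sqrt n\,b_i(\tau)\to0$ in posterior probability. By (5) and Lemma A.3, so does $\sqrt n(\lambda_i^\tau/\tilde\lambda_i-1)$. We have

$$
\sqrt n\Big(\frac{\lambda_{(i)}}{\tilde\lambda_i}-1\Big)=\frac{\lambda_i^\tau}{\tilde\lambda_i}\,\sqrt n\Big(\frac{\lambda_{(i)}}{\lambda_i^\tau}-1\Big)+\sqrt n\Big(\frac{\lambda_i^\tau}{\tilde\lambda_i}-1\Big).
$$

Normal laws are continuous in total variation under changes of location and scale. Applying Lemma 3.2 and averaging over $(\tau,h)$ gives the limit law.

By Theorem 3.4 and Lemma A.3, the posterior second moment of the left side is $O_p(1)$. Its posterior mean therefore tends to zero. Lemma A.3 and the identity $\xi_{0,i}^TS\xi_{0,i}=\lambda_{0,i}\|Z_i\|^2/n$ give the expansion of the posterior mean.

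The endpoints of the credible interval are $\tilde\lambda_i\{1\pm q_\alpha\sqrt{2/n}+o_p(n^{-1/2})\}$, where $q_\alpha$ is the $1-\alpha/2$ standard normal quantile. Lemma A.3 shows that $\sqrt n(\lambda_{0,i}/\tilde\lambda_i-1)$ converges in law to $N(0,2)$. The coverage statement follows. ∎

### Proof of Theorem 3.6

We work with typical data, and $\mathbb E$ denotes posterior expectation. Since $p=O(n^2)$, we have $K\ge cp$ and $\lambda_{0,1}\le\gamma\le C\sqrt K$.

*Step 1: bias and dispersion.* Put $V=\sum_{j>k}(\tau_j-1)^2$. For $\lambda=\lambda_{0,i}$, the function $t\mapsto\lambda t/(\lambda-t)$ has second derivative at least $2/\lambda$ on $[0,\lambda)$. Expanding it at $t=1$ gives, on $\mathcal G$,

$$
n\lambda_{0,i}\,b_i(\tau)\ge V/\lambda_{0,i}-C|T-T_0|.\tag{23}
$$

Lemma 3.3 then yields $\mathbb E[V\mathbf 1_{\mathcal G}]\le C\sqrt K\gamma$. Since $\sum_j\tau_j^2=p-k+2(T-T_0)+V$, Theorem 3.4 and (22) give

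$$
\mathbb E\sum_{j\le p}\lambda_j^2\le p+C\sqrt K\gamma,\qquad\mathbb Eh^2\le C.\tag{24}
$$

It remains to bound $V$ from below.

*Step 2: an exact identity.* Use unordered labels, and let

$$
\varphi_j(t)=\mathbb E[e^{\mathrm it\mu_j}\mid\Gamma,h]=(1-2\mathrm it/c_j)^{-\nu/2}.
$$

Fix $j\ne l$, and put $x=\mu_l-\mu_j$ and

$$
\chi_\epsilon(x)=\frac x{x^2+\epsilon^2}=\int_0^\infty e^{-\epsilon t}\sin(tx)\,dt .
$$

Given $(\Gamma,h)$, integration by parts for the gamma law of $\mu_j$ gives $\mathbb E[c_jf]=\mathbb E[(\nu-2)\lambda_jf+2\,\partial f/\partial\mu_j]$ for smooth bounded $f$ with bounded derivative. Combining this with (16), we obtain

$$
\mathbb E[A_{jl}^2\,x\chi_\epsilon(x)]=\mathbb E[(c_j-c_l)\chi_\epsilon(x)]=\mathbb E[(\nu-2)\lambda_j\lambda_l\,x\chi_\epsilon(x)-4\chi_\epsilon'(x)].
$$

Direct integration gives $4\int_0^\infty t|\varphi_j(t)|^2dt=c_j^2/(\nu-2)$. We may therefore let $\epsilon\downarrow0$ by dominated convergence, and get

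$$
\mathbb EA_{jl}^2=\mathbb E\Big[\frac{c_jc_l}{\nu-2}-4\int_0^\infty t\operatorname{Re}\{\varphi_j(t)\overline{\varphi_l(t)}\}\,dt\Big].
$$

The expression in brackets vanishes for $j=l$. Summing over all pairs gives

$$
4\,\mathbb E\int_0^\infty t\Big|\sum_j\varphi_j(t)\Big|^2dt=\mathbb E\Big[\sum_jc_j^2+\frac{(\operatorname{tr}W+ph)^2}{\nu-2}-\operatorname{tr}\{(W+h)^2\}\Big].\tag{25}
$$

*Step 3: the right side of (25).* By (2) and (24),

$$
\mathbb E\sum_jc_j^2=(\nu-2)(\nu-4)\,\mathbb E\sum_j\lambda_j^2\le n^2p+Cnp\sqrt K .
$$

Since $\operatorname{tr}W=O(np)$, the middle term has mean $(\operatorname{tr}W)^2/n+O(p^2)$. Moreover,

$$
\operatorname{tr}(W^2)-(\operatorname{tr}W)^2/n\ge\sum_{s\ne t}(X_s^TX_t)^2 .
$$

Under the true law, this U-statistic has mean $n(n-1)\operatorname{tr}\Sigma_0^2\ge n(n-1)p$. Its variance is $O\{n^3\operatorname{tr}\Sigma_0^4+n^2(\operatorname{tr}\Sigma_0^2)^2\}=O(n^2p^2)$, because $\lambda_{0,1}^4\le\gamma^3$ and $p=O(n^2)$. For typical data it is thus at least $n^2p-Cnp$. As $p^2\le Cnp\sqrt K$, the right side of (25) is at most $Cnp\sqrt K$.

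*Step 4: the left side of (25).* Since $p^2/(n\sqrt K)\ge\sqrt n\,\gamma^{3/2}\omega^{-1/2}$, the assumption on $\lambda_{0,1}$ allows us to choose $y$ with

$$
\sqrt n\,\lambda_{0,1}^2\prec y\prec p^2/(n\sqrt K).
$$

In particular, $y\to\infty$ and $y\prec p$. Let $V'=\sum_{j\le p}\{(\lambda_j-1)^2\wedge1\}\le V+k$ and $\bar V=\mathbb E[V'\mid\Gamma,h]$.

For $t\ge1$, we have $1-\cos\{t(\mu_j-1)\}\le8t^2\{(\lambda_j-1)^2\wedge1\}$. Hence $|\sum_j\varphi_j(t)|\ge p-8t^2\bar V$. On $\{\bar V\le y\}$, this is at least $p/2$ for $1\le t^2\le p/(16y)$. Thus (25) and Step 3 give

$$
\frac{p^3}{64y}\,\pi(\bar V\le y\mid\mathbf X_n)\le Cnp\sqrt K ,
$$

so $\pi(\bar V\le y\mid\mathbf X_n)\to0$.

Given $(\Gamma,h)$, $V'$ is a sum of independent variables in $[0,1]$. Chebyshev's inequality gives $\pi(V'\le y/2,\ \bar V>y\mid\mathbf X_n)\le4/y$. Hence $V\ge y/3$ with posterior probability tending to one.

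By Lemma 3.3, $|T-T_0|$ is of order at most $\gamma$ in posterior probability, and $\gamma\prec\sqrt n\lambda_{0,i}$ by A4 and $p=O(n^2)$. Now (23) shows that $\sqrt n\,b_i(\tau)\to\infty$ in posterior probability. The theorem follows from (5) and Lemma 3.2. ∎

### Proof of Corollary 3.7

On $\mathcal G\cap\mathcal B$, we have $\lambda_{(k+1)}\le\kappa\sqrt\gamma<\gamma^{2/3}<\lambda_{(k)}$. This proves the first assertion.

With the columns of $\Gamma$ ordered, $\Gamma_{ii}=\hat\xi_i^T\xi_{(i)}$. By (10) and (21), for typical data,

$$
\mathbb E[1-(\hat\xi_i^T\xi_{(i)})^2\mid\mathbf X_n]\le C(\gamma/\lambda_{0,i}+1/n).
$$

For unit vectors, $1-(u^Tv)^2=\frac12\|uu^T-vv^T\|_F^2$. The triangle inequality and Lemma A.3 complete the proof. ∎

## References

Anderson, G. A. (1965). An asymptotic expansion for the distribution of the latent roots of the estimated covariance matrix. *Ann. Math. Statist.* 36.

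Bai, Z. and Ding, X. (2012). Estimation of spiked eigenvalues in spiked models. *Random Matrices Theory Appl.* 1.

Bai, Z. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. *J. Multivariate Anal.* 106.

Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.

Berger, J. O., Sun, D. and Song, C. (2020). Bayesian analysis of the covariance matrix of a multivariate normal distribution with a new class of priors. *Ann. Statist.* 48.

Bergère, M. and Eynard, B. (2009). Some properties of angular integrals. *J. Phys. A* 42.

Cai, T. T., Han, X. and Pan, G. (2020). Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. *Ann. Statist.* 48.

Gao, C. and Zhou, H. H. (2016). Bernstein–von Mises theorems for functionals of the covariance matrix. *Electron. J. Stat.* 10.

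Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Guhr, T. and Kohler, H. (2002). Recursive construction for a class of radial functions. I. Ordinary space. *J. Math. Phys.* 43.

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29.

Kim, S. and Lee, J. (2026). Bayesian estimation of the eigenstructure in high-dimensional approximate factor models. arXiv:2606.24652.

Kim, S., Lee, K., Park, S. and Lee, J. (2025). Eigenstructure inference for high-dimensional covariance with generalized shrinkage inverse-Wishart prior. arXiv:2505.20668.

Lee, K., Park, S., Kim, S. and Lee, J. (2024). Bayesian analysis of spiked covariance models: correcting eigenvalue bias and determining the number of spikes. arXiv:2412.10753.

Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inform. Theory* 54.

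Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Springer.

Seo, W. (2026). Asymptotics of ultra-high-dimensional generalized spiked sample covariance matrix. arXiv:2604.26178.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54.

Szarek, S. J. (1991). Condition numbers of random matrices. *J. Complexity* 7.

Wang, W. and Fan, J. (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. *Ann. Statist.* 45.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6.

Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. *J. Multivariate Anal.* 105.

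Yekutieli, D., Xiang, D., Wallin, J. and Bogdan, M. (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.
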